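\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title[The PIA without concavity]{The rate of convergence in the PIA for drift control without concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quadratic convergence of Howard's Policy Improvement Algorithm (PIA) is usually derived from strong concavity of the reward in the control. This excludes finite action sets and bang-bang problems.

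We remove concavity for a uniformly elliptic diffusion in a bounded smooth domain of $\R^n$, with uncontrolled Lipschitz volatility, continuous drift and any compact action set. For almost every continuous running reward, in the sense of prevalence, the PIA converges quadratically in $C^{1,\beta}$ from every initial policy.

For every reward, the ratios of successive gradient errors are $n$-th power summable, so the error after $i$ steps is $O((C/i)^{i/n})$.

An example shows that this summability is best possible in each dimension. In particular, quadratic convergence does fail for some rewards.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{MJ}, Maeda and Jacka studied the policy improvement algorithm (PIA) for a diffusion stopped on leaving a bounded domain. They proved \emph{quadratic local convergence} (QLC) in $C^{2,\beta}$ under three conditions: the drift is affine in an unconstrained control, the volatility is uncontrolled, and the running reward is strongly concave in the control. They asked whether these conditions can be weakened, and whether a rate holds outside the quadratic region.

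The later quadratic rates that we know for drift control also rest on a pointwise quadratic bound for the remainder in Newton's method, as in Puterman and Brumelle \cite{PB}. Ma, Wang and Zhang \cite{MWZ} treat entropy-regularized problems with a finite horizon or a large discount, and Gomes et al.\ \cite{GG} treat viscous Hamilton--Jacobi equations. On a finite horizon there are also global geometric bounds \cite{KSS,GG}, and bounds of factorial type obtained by iterating an integral in time \cite{JW}. For elliptic problems with a general compact action set, the closest result is that of Ito, Reisinger and Zhang \cite{IRZ}. They show that the ratio of successive $H^2$ errors tends to zero, without a rate; see also \cite[Section 2.1]{HS}. Controlled volatility, which we do not consider, is studied in \cite{Mi,DW,WZ}.

How fast is the PIA when the Hamiltonian has kinks? We keep the second condition of \cite{MJ}, drop the other two, and allow any compact action set. For a uniformly elliptic diffusion with Lipschitz volatility in a bounded smooth domain of $\R^n$, we answer both questions of \cite{MJ}. Convergence is still quadratic, in $C^{1,\beta}$, for \emph{almost every} running reward (Theorem~\ref{thm:ae}). For \emph{every} bounded reward, the ratios of successive gradient errors belong to $\ell^n$ (Theorem~\ref{thm:all}). Conversely, any nonincreasing sequence in $\ell^n$ is, up to a constant, a lower bound for these ratios in some problem (Theorem~\ref{thm:sharp}).

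The first result borrows from regularization by noise \cite{Da,CG,GaG}. The ideas that averaging along a rough Gaussian path smooths a function, that a Young-type summation preserves this smoothing, and that the outcome can be stated through prevalence all come from those papers. Here we apply them, with a random field, to the Hamiltonian. The idea that the order of a semismooth Newton method is governed by the size of the set near the kinks appears in Ulbrich \cite{Ul}. The second result comes from a volume argument in the space of drifts.

Section~\ref{sec:setup} fixes the notation and Section~\ref{sec:main} states the results. The example is in Section~\ref{sec:example}, and Section~\ref{sec:concl} lists open questions.

\section{Setup}\label{sec:setup}

Let $\cE\subset\R^n$, $n\ge1$, be a bounded domain with $C^2$ boundary, let $\alpha\ge0$, and let $g\in C^2(\bar\cE)$. A control $\Pi$ is a progressively measurable process with values in an action set $A$. The state is a weak solution of
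\[
dZ_t=\mu(Z_t,\Pi_t)\,dt+\sigma(Z_t)\,dB_t,\qquad Z_0=x,
\]
up to its exit time $\tau$ from $\cE$. The payoff and the value function are
\[
V^\Pi(x)=\mathbb E\Big(\int_0^\tau e^{-\alpha t}f(Z_t,\Pi_t)\,dt+e^{-\alpha\tau}g(Z_\tau)\Big),\qquad V=\sup_\Pi V^\Pi .
\]
We write $\|\cdot\|_q$ for the $L^q(\cE)$ norm, $\|\cdot\|_{k,\beta}$ for the $C^{k,\beta}(\bar\cE)$ norm and $B(x,r)$ for an open ball. Put $\cW=\bigcap_{q<\infty}W^{2,q}(\cE)$ and $\Lambda=\frac12\sigma\sigma^T$. For a vector field $b$, let
\[
\cL_b\phi=\Tr(\Lambda D^2\phi)+b\cdot\nabla\phi-\alpha\phi .
\]
The Hamiltonian is
\[
H(x,p)=\max_{a\in A}\{\mu(x,a)\cdot p+f(x,a)\}.
\]

A \emph{Markov policy} is a Borel map $\pi:\cE\to A$, and we set $\mu_\pi=\mu(\cdot,\pi(\cdot))$ and $f^\pi=f(\cdot,\pi(\cdot))$. Under the assumptions of the next section, $V^\pi$ and $V$ belong to $\cW$, equal $g$ on $\partial\cE$, and satisfy
\begin{equation}\label{eq:hjb}
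\cL_{\mu_\pi}V^\pi+f^\pi=0,\qquad \cL_0V+H(\cdot,\nabla V)=0
\end{equation}
almost everywhere. This is classical and is recalled in Appendix~\ref{app:pre}.

Given $\pi_0$, the PIA chooses Markov policies with
\begin{equation}\label{eq:pia}
\pi_{i+1}(x)\in\argmax_{a\in A}\{\mu(x,a)\cdot\nabla V^{\pi_i}(x)+f(x,a)\}.
\end{equation}
A \emph{run} is any such sequence, with any initial policy and any way of breaking ties. Its gradient errors are
\[
\delta_i=\|\nabla V-\nabla V^{\pi_i}\|_\infty .
\]
If $\delta_i=0$, then $\pi_i$ and all later policies are optimal. We read $0/0$ as $0$.

We say that the PIA \emph{converges quadratically in $C^{1,\beta}$} if there are $C$ and $i_0$ such that, for every run and every $i\ge1$,
\begin{align}
\|V^{\pi_{i+1}}-V^{\pi_i}\|_{1,\beta}&\le C\|V^{\pi_i}-V^{\pi_{i-1}}\|_{1,\beta}^2,\label{eq:q1}\\
\|V-V^{\pi_i}\|_{1,\beta}&\le C\delta_{i-1}^2,\label{eq:q2}\\
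\|V-V^{\pi_{i_0+i}}\|_{1,\beta}&\le 2^{-2^i}.\label{eq:q3}
\end{align}

A Borel subset $\mathcal G$ of a Banach space is \emph{prevalent} if some compactly supported probability measure gives mass one to every translate of $\mathcal G$ \cite{HSY}. Prevalent sets are dense and are stable under countable intersections. In finite dimensions they are the Borel sets of full Lebesgue measure. A property holds for \emph{almost every} element if it holds on a prevalent set.

Finally, a \emph{fractional Brownian field of index $\theta\in(0,1)$} is a continuous centred Gaussian field $\zeta:\R^n\to\R^n$ whose components are independent and satisfy $\mathbb E(\zeta^l(x)-\zeta^l(y))^2=|x-y|^{2\theta}$. We normalize it to vanish at a fixed point $x_*\notin\bar\cE$.

\section{Main Results}\label{sec:main}

Two assumptions are in force throughout.

\begin{assumption}\label{as:1}
$A$ is a compact metric space. The functions $\mu$ and $f$ are bounded, Borel in $x$ and continuous in $a$. We fix $\bar\mu>0$ with $|\mu|\le\bar\mu$.
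\end{assumption}

\begin{assumption}\label{as:2}
The volatility $\sigma$ does not depend on the control and is Lipschitz on $\bar\cE$, and $\Lambda$ is uniformly positive definite.
\end{assumption}

Thus $H(x,\cdot)$ is convex and $\bar\mu$-Lipschitz, but it may have a dense set of kinks.

\begin{theorem}\label{thm:ae}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{enumerate}
\item[(a)] If $\mu$ is continuous on $\bar\cE\times A$, then for almost every $f\in C(\bar\cE\times A)$ the PIA converges quadratically in $C^{1,\beta}$ for all $\beta\in(0,1)$.
\item[(b)] Let $\zeta$ be a fractional Brownian field of index $\theta<\min\{1/2,n/4\}$, let $0<\beta<1-2\theta$, and let $\varepsilon>0$. Then, almost surely, the PIA for the running reward
\[
f(x,a)+\varepsilon\,\zeta(x)\cdot\mu(x,a)
\]
converges quadratically in $C^{1,\beta}$.
\end{enumerate}
\end{theorem}

In (b), the field is drawn once, and the ordinary PIA is applied to the resulting problem. The value function and the constants depend on $\varepsilon\zeta$. The new Hamiltonian $H(x,p+\varepsilon\zeta(x))$ has as many kinks as the old one, but it is smooth on average over $x$. The next result shows that this is enough. Put
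\[
S_z(x,p)=H(x,p+z)+H(x,p-z)-2H(x,p)\ge0 .
\]

\begin{proposition}\label{prop:crit}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\beta\in(0,1)$. Suppose that there is $K$ such that
\begin{equation}\label{eq:avg}
\int_{\cE\cap B(y,r)}S_z(x,\nabla V(x))\,dx\le K|z|^2r^{n-1+\beta}
\end{equation}
for all $y\in\R^n$, $0<r\le1$ and $|z|\le1$. Then the PIA converges quadratically in $C^{1,\beta}$.
\end{proposition}

\begin{remark}
Suppose, as in \cite{MJ}, that $\mu=\mathbf Ma+\mathbf b$ and that $f$ is $\lambda$-strongly concave in $a$, and let $A$ be closed and convex. If $a$ is a maximizer at $(x,p)$, any other action $a'$ falls short by at least $\frac\lambda2|a'-a|^2$. Hence
\[
H(x,p\pm z)\le H(x,p)\pm\mu(x,a)\cdot z+|\mathbf M^Tz|^2/(2\lambda).
\]
So $S_z\le C|z|^2$ pointwise and \eqref{eq:avg} holds, even when maximizers lie on the boundary of $A$.

For a local statement, $A$ need not be compact. It is enough that $H$ is bounded on bounded sets, that maximizers can be chosen measurably, and that $V\in\cW$ solves \eqref{eq:hjb}. By convexity, maximizers at bounded $p$ then have bounded drift and reward, and Appendix~\ref{app:crit} derives \eqref{eq:q2} from \eqref{eq:avg} whenever $2\sqrt n\,\delta_{i-1}\le1$. This covers the setting of \cite{MJ}, although in $C^{1,\beta}$ rather than $C^{2,\beta}$. In our generality the policies may be discontinuous, and the iterates need not be $C^2$.
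\end{remark}

The second theorem has no exceptional set.

\begin{theorem}\label{thm:all}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there is a constant $C$, depending only on $\cE$, $\sigma$, $\alpha$ and $\bar\mu$, such that every run satisfies
\begin{equation}\label{eq:ln}
\sum_{i\ge1}\Big(\frac{\delta_i}{\delta_{i-1}}\Big)^n\le C .
\end{equation}
Moreover, for $i\ge1$ and $1<q<\infty$,
\begin{equation}\label{eq:fact}
\delta_i\le\Big(\frac Ci\Big)^{i/n}\delta_0,\qquad \|V-V^{\pi_i}\|_{W^{2,q}}\le C_q\,\delta_{i-1}.
\end{equation}
\end{theorem}

\begin{remark}
The constant does not depend on $A$, $f$, $g$ or $\pi_0$. For a strongly concave reward on a compact action set, \eqref{eq:fact} therefore gives a rate outside the quadratic region that is uniform in the modulus of concavity.
\end{remark}

These three results are proved in the Appendix.

\section{Example}\label{sec:example}

We show that \eqref{eq:ln} cannot be improved, even for a linear drift and a reward that is continuous and concave in the control. Take $\cE=B(0,1)$, let $A$ be the closed unit ball of $\R^n$, and put
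\begin{equation}\label{eq:ex}
\begin{gathered}
\sigma=\sqrt2\,I,\qquad \mu(x,a)=\kappa a,\qquad f(x,a)=-s(x)|a|,\\
g=0,\qquad 0\le\alpha\le\kappa .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:sharp}
There are $\kappa,c>0$, depending only on $n$, with the following property. Let $(\lambda_i)_{i\ge1}$ be positive and nonincreasing, with $\sum\lambda_i^n\le1$. Then there is a continuous $s:\bar\cE\to[0,1]$ such that every run for \eqref{eq:ex} with $|\pi_0|\equiv1$ satisfies
\[
\delta_i/\delta_{i-1}\ge c\lambda_i\qquad(i\ge1).
\]
\end{theorem}

\begin{proof}
Here $H=(\kappa|p|-s(x))^+$ and $V=0$. The error $U_i=-V^{\pi_i}$ solves
\begin{equation}\label{eq:exU}
-\Delta U_i=s|\pi_i|+\kappa\pi_i\cdot\nabla U_i-\alpha U_i .
\end{equation}
We have $|\pi_{i+1}|=1$ where $\kappa|\nabla U_i|>s$, and $\pi_{i+1}=0$ where $\kappa|\nabla U_i|<s$. We build a chain of balls in which a wrong action on one ball causes a wrong action on the next ball one step later. Constants $C$ depend only on $n$, and $\kappa\le1/2$ is taken small in terms of them.

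\emph{The balls.} Put $\lambda_0=1$, and let $\ell_i$ be the power of $2$ in $(\lambda_i/4,\lambda_i/2]$. Lay intervals of lengths $\ell_0^n,\ell_1^n,\dots$ end to end, starting at $0$. They fit in $[0,1]$. As the lengths are nonincreasing, each has the form $[j2^{-nl},(j+1)2^{-nl}]$.

Hilbert's curve in $[0,1]^n$ is continuous and, for each $l$, maps the intervals of this form onto distinct closed dyadic cubes of side $2^{-l}$ \cite{Bu}. We obtain cubes of sides $\ell_i$ with disjoint interiors, each touching the next. Scale them by $\kappa/\sqrt n$, and let $D_i=B(x_i,\rho_i)$ be the inscribed balls. These are disjoint subsets of $B(0,\kappa)$, and
\[
\rho_i=\frac{\kappa\ell_i}{2\sqrt n},\qquad |x-x_i|\le3\sqrt n\,\rho_i\quad\text{for }x\in D_{i+1}.
\]

Let $G$ denote the Green function, and the Green operator, of $-\Delta$ in $\cE$. The explicit formula gives $|\nabla_xG(x,y)|\le C|x-y|^{1-n}$. It also shows that, for $|x|,|y|\le\kappa$, this gradient differs from that of the fundamental solution by at most $C\kappa$. Outside $D_i$, the Newtonian potential of $D_i$ has a gradient of length $\rho_i^n|x-x_i|^{1-n}/n$. With $c_1=(3\sqrt n)^{1-n}/(4n)$ and $\kappa$ small, it follows that
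\begin{equation}\label{eq:green}
\|\nabla G\mathbf 1_{D_i}\|_\infty\le C\rho_i,\qquad |\nabla G\mathbf 1_{D_i}|\ge2c_1\rho_i\quad\text{on }D_{i+1}.
\end{equation}

\emph{The reward.} Put $s_0=1$ and $s_{i+1}=\frac12\kappa c_1\rho_is_i$. Choose $w_i$ strictly decreasing to $0$, so fast that the sets
\[
N_i=\bigcup_{j\le i}\{x\in D_j:\dist(x,\partial D_j)<w_i\}
\]
satisfy $\sup_x\int_{N_i}|x-y|^{1-n}dy\le s_{i+1}$. Let $\phi$ be continuous and nondecreasing, with $\phi(0)=0$ and $\phi(w_{i+1})=s_i$. Define
\[
s(x)=\min\{s_j,\phi(\dist(x,\partial D_j))\}\quad\text{on }D_j,
\]
and $s=0$ outside the balls. This function is continuous because $s_j\to0$.

\emph{The run.} We claim that $|\pi_i|=1$ on $D_i$, and that $\pi_i=0$ on $D_j\setminus N_i$ for $j<i$. This holds for $i=0$. If it holds for $i$, then
\[
\big|\,s|\pi_i|-s_i\mathbf 1_{D_i}\big|\le s_{i+1}+\mathbf 1_{N_i}.
\]
Since $\|U_i\|_\infty\le\delta_i$, equation \eqref{eq:exU} gives
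\[
\|\nabla U_i-s_i\nabla G\mathbf 1_{D_i}\|_\infty\le C(s_{i+1}+\kappa\delta_i).
\]
For small $\kappa$, this and \eqref{eq:green} imply $\delta_i\le C\rho_is_i$. The right side is then at most $C\kappa\rho_is_i\le c_1\rho_is_i$, so $|\nabla U_i|\ge c_1\rho_is_i$ on $D_{i+1}$. Hence $\kappa|\nabla U_i|\ge2s_{i+1}>s$ on $D_{i+1}$. On $D_j\setminus N_{i+1}$ with $j\le i$, we have $s\ge s_i>\kappa\delta_i$. This proves the claim for $i+1$.

We have shown that $c_1\rho_is_i\le\delta_i\le C\rho_is_i$ for all $i$. Therefore $\delta_i/\delta_{i-1}\ge\kappa\rho_i/C\ge c\lambda_i$.
\end{proof}

\begin{remark}
Take $\lambda_i$ proportional to $(i\log^2(i+1))^{-1/n}$. By interpolation and \eqref{eq:fact},
$\delta_i^3\le C\|U_i\|_\infty\|U_i\|_{1,1/2}^2\le C\|U_i\|_\infty\delta_{i-1}^2$.
So, for this one problem,
\[
\|V-V^{\pi_i}\|_\infty=i^{-(1+o(1))\,i/n}.
\]
The exponent in \eqref{eq:fact} is thus exact for the values as well as the gradients.
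\end{remark}

\section{Conclusions}\label{sec:concl}

Under Assumptions~\ref{as:1} and~\ref{as:2}, the worst-case error of the PIA is $i^{-(1+o(1))i/n}$, and an arbitrarily small random change of the reward makes the convergence quadratic. We leave two questions open.
\begin{itemize}
\item[1.] Does Theorem~\ref{thm:ae}(b) hold, for some $\beta>0$, for every index $\theta<1$?
\item[2.] Is there a local analogue of Theorem~\ref{thm:ae} when the volatility is controlled?
\end{itemize}

\appendix

\section{Preliminary estimates}\label{app:pre}

For bounded measurable $b$ and $1<q<\infty$, the operator $\cL_b$ is an isomorphism from $W^{2,q}\cap W_0^{1,q}$ onto $L^q$ \cite[Theorem 9.15 and Lemma 9.17]{GT}. It obeys the maximum principle on $\cW$ \cite[Theorem 9.1]{GT}. From now on,
\[
m=(n+1)/2 .
\]

\begin{lemma}\label{lem:lin}
Let $|b|\le\bar\mu$, let $w\in\cW$ vanish on $\partial\cE$, and put $h=-\cL_bw$. The following hold with constants that do not depend on $b$ or $w$.
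\begin{enumerate}
\item[(i)] $\|w\|_{W^{2,q}}\le C_q\|h\|_q$ for $1<q<\infty$.
\item[(ii)] If $0\le h\le1$, then $\|\nabla w\|_\infty^n\le C\int_\cE h^m$.
\item[(iii)] Let $\beta\in(0,1)$. If $h\ge0$ is bounded and $\int_{\cE\cap B(y,r)}h\le Kr^{n-1+\beta}$ for all $y$ and all $r\le1$, then $\|w\|_{1,\beta}\le C_\beta K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise there are $b_k$ and $w_k$ with $\|w_k\|_{W^{2,q}}=1$ and $\|\cL_{b_k}w_k\|_q\to0$. Along a subsequence, $b_k\to b$ weakly$^*$ in $L^\infty$, and $w_k\to w$ weakly in $W^{2,q}$ and strongly in $W^{1,q}$. Then $\cL_bw=0$, so $w=0$. It follows that $\|\cL_0w_k\|_q\to0$, which contradicts the invertibility of $\cL_0$.

For (ii) and (iii), suppose first that $n\ge2$.

(ii) Here $1<m<n$. Put $I=\int h^m$, which we may assume positive. Extend $\nabla w$ to a compactly supported field $Y$ on $\R^n$, using an extension operator bounded on both $W^{1,m}$ and $W^{1,2n}$. By (i), the norms of $DY$ in $L^m(\R^n)$ and $L^{2n}(\R^n)$ are at most $CI^{1/m}$ and $CI^{1/(2n)}$. Apply H\"older's inequality inside and outside $B(x,\rho)$:
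\[
|Y(x)|\le C\int\frac{|DY(y)|}{|x-y|^{n-1}}\,dy\le C\big(\rho^{1/2}I^{1/(2n)}+\rho^{1-n/m}I^{1/m}\big).
\]
Now take $\rho=I^{1/n}$.

(iii) Extend $h$ by zero. Since $\cE$ is bounded, the hypothesis holds for all $r>0$ with $CK$ in place of $K$. Summing over dyadic annuli gives
\[
\int_{|x-y|<\rho}\frac{h(y)\,dy}{|x-y|^{n-1}}\le CK\rho^\beta,\qquad
\int_{|x-y|\ge\rho}\frac{h(y)\,dy}{|x-y|^{n}}\le CK\rho^{\beta-1}.
\]
Let $\mathbf F$ be the gradient of the Newtonian potential of $h$, with the sign chosen so that $\dv\mathbf F=h$. The first bound gives $|\mathbf F|\le CK$ on $\cE$. Splitting the integral for $\mathbf F(x)-\mathbf F(x')$ at $\rho=2|x-x'|$ and using both bounds gives $\|\mathbf F\|_{0,\beta}\le CK$. As $\Lambda$ is Lipschitz, $w$ is a weak solution of
\[
\dv(\Lambda\nabla w)+(b-\dv\Lambda)\cdot\nabla w-\alpha w=-\dv\mathbf F,
\]
an equation with bounded lower-order coefficients. Theorems 8.16 and 8.33 of \cite{GT} give, respectively, $\|w\|_\infty\le C\|\mathbf F\|_\infty$ and $\|w\|_{1,\beta}\le C(\|w\|_\infty+\|\mathbf F\|_{0,\beta})$.

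Finally, let $n=1$ and $h\ge0$. If $\alpha=0$, Rolle's theorem and Gronwall's lemma give $\|w'\|_\infty\le C\|h\|_1$, whatever the sign of the right side. If $\alpha>0$, then $w$ lies between $0$ and the solution for $\alpha=0$, so $\|w\|_\infty\le C\|h\|_1$. The same argument with right side $h-\alpha w$ again gives $\|w'\|_\infty\le C\|h\|_1$. This proves (ii), and (iii) follows by integrating $|w''|\le C(h+\|h\|_1)$.
\end{proof}

By It\^o's formula for Sobolev functions \cite[Section 2.10]{Kr}, $V^\pi$ is the solution in $\cW$ of the linear problem in \eqref{eq:hjb}. By Lemma~\ref{lem:lin}(i), it is bounded in each $W^{2,q}$, uniformly in $\pi$.

For a run, write $\mu_i=\mu_{\pi_i}$, $f_i=f^{\pi_i}$ and $W_i=V^{\pi_{i+1}}-V^{\pi_i}$, and define
\[
\Gamma_i(x,p)=H(x,p)-\mu_i(x)\cdot p-f_i(x)\ge0,\qquad \cR_i=\Gamma_i(\cdot,\nabla V^{\pi_i}).
\]
The linear equations and \eqref{eq:pia} give
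\begin{equation}\label{eq:res}
\cR_i=\cL_0V^{\pi_i}+H(\cdot,\nabla V^{\pi_i})=-\cL_{\mu_{i+1}}W_i .
\end{equation}
Hence $W_i\ge0$. For $i\ge1$, the function $\Gamma_i(x,\cdot)$ is $2\bar\mu$-Lipschitz and vanishes at $\nabla V^{\pi_{i-1}}(x)$, so $\cR_i\le2\bar\mu|\nabla W_{i-1}|$.

The sequence $V^{\pi_i}$ is monotone and bounded in each $W^{2,q}$. It therefore converges in $C^1(\bar\cE)$ and weakly in $W^{2,q}$, and $\cR_i\to0$. By \eqref{eq:res} the limit solves the second equation in \eqref{eq:hjb}. By It\^o's formula it dominates every $V^\Pi$, so it is $V$.

Put $U_i=V-V^{\pi_i}\ge0$ and $\gamma_i=\Gamma_i(\cdot,\nabla V)$. Subtracting the equations in \eqref{eq:hjb} gives, for $i\ge1$,
\begin{equation}\label{eq:gap}
-\cL_{\mu_i}U_i=\gamma_i,\qquad 0\le\gamma_i\le2\bar\mu|\nabla U_{i-1}| .
\end{equation}
Since $H$ is $\bar\mu$-Lipschitz in $p$, we can write $H(\cdot,\nabla V)-H(\cdot,\nabla V^{\pi_i})=b\cdot\nabla U_i$ with $b$ measurable and $|b|\le\bar\mu$. Then $-\cL_bU_i=\cR_i$ by \eqref{eq:res}. Applying Lemma~\ref{lem:lin}(i) to these two equations for $U_i$, we obtain
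\begin{equation}\label{eq:two}
\|U_i\|_{W^{2,q}}\le C_q\delta_{i-1},\qquad \|U_i\|_{W^{2,q}}\le C_q\|\nabla W_{i-1}\|_q\qquad(i\ge1).
\end{equation}

\section{Proof of Theorem~\ref{thm:all}}

\emph{Step 1: a uniform geometric rate.} Take $q=2n$ and put $X_i=\|U_i\|_{W^{2,q}}$. The embedding $W^{2,q}\subset W^{1,q}$ is compact, so $\|\nabla w\|_q\le\epsilon\|w\|_{W^{2,q}}+C_\epsilon\|w\|_1$ for every $\epsilon>0$. Apply this to $W_{i-1}=U_{i-1}-U_i\ge0$ in \eqref{eq:two}. For small $\epsilon$,
\[
X_i\le\tfrac14(X_{i-1}+X_i)+C(\|U_{i-1}\|_1-\|U_i\|_1).
\]
Sum over $k<i\le N$ and let $N\to\infty$. This gives $\sum_{i\ge k}X_i\le C_1X_k$, with $C_1\ge2$. The tail sums therefore shrink at each step by the factor $\vartheta=1-1/C_1$, and $X_j\le C_1\vartheta^{j-k}X_k$. Since $\delta_j\le CX_j$ and $X_{k+1}\le C\delta_k$,
\begin{equation}\label{eq:geo}
\delta_j\le C_2\vartheta^{j-k}\delta_k\qquad(j\ge k\ge0).
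\end{equation}

\emph{Step 2: few large mistakes are made at any one point.} Put $h_i=\gamma_i/(2\bar\mu\delta_{i-1})$, which lies in $[0,1]$ by \eqref{eq:gap}. We claim that
\begin{equation}\label{eq:point}
\sum_{i\ge1}h_i(x)^m\le C\qquad\text{for every }x\in\cE .
\end{equation}
Fix $x$ and omit it from the notation. Let $\xi_j=\mu_j/\bar\mu$, and let $v(t)$ be the volume of
\[
\Omega_t=\bigcup_{j\ge1:\ \gamma_j\le t}B(\xi_j,1).
\]
The sets $\Omega_t$ increase with $t$ and lie in $B(0,2)$. For $l\in\mathbb Z$, let
\[
J_l=\{i\ge1:2^{l-1}<\gamma_i\le2^l\}.
\]

Take $i\in J_l$. By \eqref{eq:gap}, $\nabla U_{i-1}\ne0$; let $\nu$ be the unit vector in its direction. At the gradient $\nabla V-\nabla U_{i-1}$, the action $\pi_i$ is at least as good as any $\pi_j$. This reads
\[
(\mu_j-\mu_i)\cdot\nabla U_{i-1}\ge\gamma_i-\gamma_j .
\]
If $\gamma_j\le2^{l-2}$, the right side is at least $\gamma_i/2$, so $(\xi_j-\xi_i)\cdot\nu\ge h_i$. The cap
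\[
\{y\in B(\xi_i,1):(y-\xi_i)\cdot\nu<h_i-1\}
\]
is therefore contained in $\Omega_{2^l}\setminus\Omega_{2^{l-2}}$. It contains a cone of height $h_i$ and base radius $\sqrt{h_i}$. Hence
\begin{equation}\label{eq:cap}
h_i^m\le C\big(v(2^l)-v(2^{l-2})\big)\qquad(i\in J_l).
\end{equation}

If $i\le j$ both belong to $J_l$, then $\gamma_i\le2\gamma_j$, and \eqref{eq:geo} gives $h_i\le2C_2\vartheta^{j-i}h_j$. So the sum of $h_i^m$ over a finite subset of $J_l$ is at most a constant times its last term. By \eqref{eq:cap},
\[
\sum_{i\in J_l}h_i^m\le C\big(v(2^l)-v(2^{l-2})\big).
\]
The differences on the right have sum over $l$ at most $2|B(0,2)|$. Indices outside every $J_l$ have $h_i=0$. This proves \eqref{eq:point}.

\emph{Step 3.} When $\delta_{i-1}>0$, apply Lemma~\ref{lem:lin}(ii) to $U_i/(2\bar\mu\delta_{i-1})$, using \eqref{eq:gap}:
\[
(\delta_i/\delta_{i-1})^n\le C\int_\cE h_i^m .
\]
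Summing over $i$ and using \eqref{eq:point} proves \eqref{eq:ln}. The inequality of arithmetic and geometric means then gives $(\delta_i/\delta_0)^n\le(C/i)^i$. The second bound in \eqref{eq:fact} is part of \eqref{eq:two}. \qed

\section{Proof of Proposition~\ref{prop:crit}}\label{app:crit}

Fix $i\ge1$ and $x\in\cE$. Put $P=\nabla V(x)$ and $y=-\nabla U_{i-1}(x)$, and let $\mu^*$ be the drift of a maximizer at $(x,P)$. The function
\[
\psi(z)=H(x,P+z)-H(x,P)-\mu^*\cdot z
\]
is convex and nonnegative, and $\psi(0)=0$. It differs from $\Gamma_i(x,P+z)$ by an affine function of $z$. As $\Gamma_i\ge0$ and $\Gamma_i(x,P+y)=0$,
\begin{align*}
\gamma_i(x)&\le\Gamma_i(x,P)-2\Gamma_i(x,P+y)+\Gamma_i(x,P+2y)\\
&=\psi(2y)-2\psi(y)\le\psi(2y).
\end{align*}
Let $t=2\sqrt n\,\delta_{i-1}$, and let $e_1,\dots,e_n$ be the standard basis. The point $2y$ lies in the convex hull of the points $\pm te_k$. Hence
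\[
\gamma_i(x)\le\sum_{k=1}^n\big(\psi(te_k)+\psi(-te_k)\big)=\sum_{k=1}^nS_{te_k}(x,\nabla V(x)).
\]
The increments $te_k$ do not depend on $x$. Since $S_z\le2\bar\mu|z|$, condition \eqref{eq:avg} extends to $|z|>1$ with a larger constant. Thus the integral of $\gamma_i$ over the part of $\cE$ in any ball of radius $r\le1$ is at most $C\delta_{i-1}^2r^{n-1+\beta}$. Now \eqref{eq:gap} and Lemma~\ref{lem:lin}(iii) give \eqref{eq:q2}.

By \eqref{eq:two} with $q=2n$, we have $\delta_i\le C\|\nabla W_{i-1}\|_\infty$. The same bound holds for $\delta_{i-1}$, because $U_{i-1}=U_i+W_{i-1}$. Therefore
\[
\|W_i\|_{1,\beta}\le\|U_i\|_{1,\beta}+\|U_{i+1}\|_{1,\beta}\le C(\delta_{i-1}^2+\delta_i^2)\le C\|\nabla W_{i-1}\|_\infty^2,
\]
which proves \eqref{eq:q1}.

Finally, let $C\ge1$ be the constant in \eqref{eq:q2}. Since $\delta_0$ is bounded uniformly in $\pi_0$, Theorem~\ref{thm:all} gives an $i_0$ with $C\delta_{i_0}\le1/2$ for every run. Iterating \eqref{eq:q2} gives \eqref{eq:q3}. \qed

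\section{Proof of Theorem~\ref{thm:ae}}

We first prove (b), by verifying \eqref{eq:avg} for the perturbed problem. Denote its Hamiltonian by $\tilde H(x,p)=H(x,p+\varepsilon\zeta(x))$, its second differences by $\tilde S_z$ and its value function by $\tilde V$.

Put $\eta=1-\beta\in(2\theta,1)$, and choose $s<1$ with $s>\sqrt\eta$. Below, $Q$ ranges over the half-open dyadic cubes that meet $\cE$ and have side $r_Q\le1$. Define
\[
T_Q(p)=r_Q^{-n}\int_{Q\cap\cE}\tilde H(x,p)\,dx .
\]

\begin{lemma}\label{lem:noise}
Almost surely, every $T_Q$ is of class $C^2$, and for every $R>0$,
\[
\sup_Q\ r_Q^{\eta}\,\|D^2T_Q\|_{C^{0,s}(B(0,R))}<\infty .
\]
\end{lemma}

\begin{proof}
We use Pitt's local nondeterminism \cite[Lemma 7.1]{Pi}: there is $c>0$ such that
\begin{equation}\label{eq:lnd}
\operatorname{Var}\big(\zeta^l(x)\mid\zeta^l(y):|y-x|\ge\rho\big)\ge c\rho^{2\theta}\qquad(0<\rho\le|x-x_*|).
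\end{equation}

First replace $H$ by a mollification in $p$. This keeps the bound $|\nabla_pH|\le\bar\mu$, and no constant below depends on the mollification. Let $\partial$ be a partial derivative in $p$ of order $2$ or $3$. Write $\partial H=\partial'F$, where $|F|\le\bar\mu$ and $\partial'$ has order $u\in\{1,2\}$. For even $k$,
\begin{equation}\label{eq:mom}
\mathbb E|\partial T_Q(p)|^k=r_Q^{-nk}\int_{(Q\cap\cE)^k}\mathbb E\prod_{j=1}^k\partial'F\big(x_j,p+\varepsilon\zeta(x_j)\big)\,dx_1\cdots dx_k .
\end{equation}

Fix distinct $x_1,\dots,x_k\in Q\cap\cE$, and put $d_j=\min_{j'\ne j}|x_j-x_{j'}|\le\sqrt n$. Consider the Gaussian vector $(\varepsilon\zeta^l(x_j))_{j,l}$ in $\R^{nk}$. By \eqref{eq:lnd}, the independence of the components and $x_*\notin\bar\cE$, the variance of coordinate $(j,l)$ given all the others is at least $c'd_j^{2\theta}$. The covariance matrix $\Sigma$ is therefore invertible. The diagonal entries of $\Sigma^{-1}$ are the reciprocals of these conditional variances, so the entry for $(j,l)$ is at most $Cd_j^{-2\theta}$.

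In the expectation in \eqref{eq:mom}, integrate by parts to move all $N=uk$ derivatives onto the Gaussian density. That density is the $N$-fold convolution of the centred Gaussian density $\varphi$ with covariance $\Sigma/N$. Put one derivative on each factor. For each coordinate $\iota$, the Cauchy--Schwarz inequality gives
\[
\|\partial_\iota\varphi\|_{L^1}\le\big(N(\Sigma^{-1})_{\iota\iota}\big)^{1/2}.
\]
The expectation is thus at most $C\prod_jd_j^{-u\theta}\le C\prod_jd_j^{-2\theta}$ in absolute value.

This product is integrable over $([0,1]^n)^k$. Indeed, it is at most
\[
\sum_\chi\prod_{j=1}^k|x_j-x_{\chi(j)}|^{-2\theta},
\]
where $\chi$ ranges over the maps of $\{1,\dots,k\}$ to itself with no fixed point. For each $\chi$, separate the factors with $\chi(j)<j$ from those with $\chi(j)>j$ by the Cauchy--Schwarz inequality. Integrate the first group in the order $x_k,\dots,x_1$ and the second in the opposite order. Each integration involves at most one factor $|x_j-x_{\chi(j)}|^{-4\theta}$, and gives a bounded result because $4\theta<n$.

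By scaling, \eqref{eq:mom} is at most $Cr_Q^{-2\theta k}$, uniformly in $p$. Integrate over $p\in B(0,R)$ and use the embedding $W^{1,k}\subset C^{0,s}$, valid for $k>n/(1-s)$. We obtain
\[
\mathbb E\|D^2T_Q\|_{C^{0,s}(B(0,R))}^k\le Cr_Q^{-2\theta k}.
\]
The mollified functions converge uniformly to the original $T_Q$. By Fatou's lemma and the Arzel\`a--Ascoli theorem, the original $T_Q$ is almost surely $C^2$ and satisfies the same bound.

There are $O(r^{-n})$ cubes of side $r$. If also $k>n/(\eta-2\theta)$, it follows that
\[
\mathbb E\sum_Qr_Q^{\eta k}\|D^2T_Q\|_{C^{0,s}(B(0,R))}^k\le C\sum_{l\ge0}2^{l(n-(\eta-2\theta)k)}<\infty .
\]
Let $R$ run through the positive integers to conclude.
\end{proof}

\emph{Proof of (b).} Fix a realization for which Lemma~\ref{lem:noise} holds. The rest of the argument is deterministic, so the dependence of $\tilde V$ on $\zeta$ causes no difficulty.

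Put $P=\nabla\tilde V$, which belongs to $C^{0,s}(\bar\cE)$ because $\tilde V\in\cW$, and take $R=\|P\|_\infty+2$. For a fixed $z$ with $|z|\le1$, define
\[
\Theta_Q(p)=\int_{Q\cap\cE}\tilde S_z(x,p)\,dx=r_Q^n\int_{-1}^1(1-|t|)\,z^TD^2T_Q(p+tz)z\,dt .
\]
For $|p|,|p'|\le\|P\|_\infty$, the lemma gives
\begin{equation}\label{eq:theta}
\Theta_Q(p)\le C|z|^2r_Q^{n-\eta},\qquad |\Theta_Q(p)-\Theta_Q(p')|\le C|z|^2r_Q^{n-\eta}|p-p'|^s .
\end{equation}

Choose a point $x_Q\in Q\cap\cE$ for each cube. Fix a cube $Q$ of side $r$, and let $I_l$ be the sum of $\Theta_{Q'}(P(x_{Q'}))$ over its subcubes $Q'$ of side $2^{-l}r$ that meet $\cE$. Since $\tilde S_z$ is $4\bar\mu$-Lipschitz in $p$ and $P$ is uniformly continuous,
\[
I_l\to\int_{Q\cap\cE}\tilde S_z(x,P(x))\,dx .
\]
For fixed $p$, the quantity $\Theta_{Q'}(p)$ is additive in the cube. So $I_l-I_{l-1}$ is a sum of at most $2^{nl}$ terms of the form
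\[
\Theta_{Q'}(P(x_{Q'}))-\Theta_{Q'}(P(x_{Q''})),
\]
where $Q''$ is the parent of $Q'$. The two arguments differ by at most $C(2^{-l}r)^s$. By \eqref{eq:theta},
\[
I_0\le C|z|^2r^{n-\eta},\qquad |I_l-I_{l-1}|\le C|z|^2r^n(2^{-l}r)^{s^2-\eta}.
\]
As $s^2>\eta$, we can sum over $l$ and obtain
\[
\int_{Q\cap\cE}\tilde S_z(x,\nabla\tilde V(x))\,dx\le C|z|^2r^{n-1+\beta}.
\]
The integrand is nonnegative, and a ball of radius at most $1$ is covered by a bounded number of dyadic cubes of comparable size. Hence \eqref{eq:avg} holds, and Proposition~\ref{prop:crit} proves (b).

\emph{Proof of (a).} Let $\mathcal G_\beta$ be the set of $f\in C(\bar\cE\times A)$ for which \eqref{eq:avg} holds with some $K$. We first check that it is a Borel set. The Hamiltonians of two rewards $f$ and $f'$ differ by at most $\sup|f-f'|$. As in Appendix~\ref{app:pre}, their value functions satisfy $|\cL_b(V-V')|\le\sup|f-f'|$ for some $b$ with $|b|\le\bar\mu$. By Lemma~\ref{lem:lin}(i), the map $f\mapsto\nabla V$ is continuous in the uniform norms. So \eqref{eq:avg} with a fixed $K$ defines a closed set, and $\mathcal G_\beta$ is a countable union of closed sets.

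Choose $0<\theta<\min\{1/4,(1-\beta)/2\}$. Since $\mu$ is continuous, $\zeta\cdot\mu$ is a random element of the separable Banach space $C(\bar\cE\times A)$. The proof of (b) shows that its law gives mass one to every translate of $\mathcal G_\beta$. This law is tight, and conditioning it on a compact set of positive mass preserves that property. Thus $\mathcal G_\beta$ is prevalent.

The sets $\mathcal G_\beta$ decrease as $\beta$ increases. Their intersection is therefore $\bigcap_{k\ge2}\mathcal G_{1-1/k}$, which is prevalent. Proposition~\ref{prop:crit} completes the proof. \qed

\end{document}
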